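# A Dichotomy of Boolean Conjunctive Queries with a Covering Axiom of Three or More Disjoint Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one class is covered by two disjoint classes, the data complexity of a Boolean conjunctive query depends delicately on its shape. We show that with three or more pairwise disjoint classes this dependence disappears. Consider any Boolean conjunctive query whose unary predicates are the covering classes. It is coNP-complete if no variable carries two classes and some connected component mentions all of them, and it is first-order rewritable otherwise.

The reason is topological. The countermodels of a query over a data instance form a simplicial complex. We prove that a connected query with at most one class per variable is coNP-hard as soon as one such complex has non-zero rational homology in a positive dimension. Such a query also has no datalog rewriting and requires exponential-size ground resolution proofs. With the help of this criterion, we obtain an explicit datalog/coNP dichotomy of directed path queries under any finite set of covering axioms over pairwise disjoint classes, including total covering.

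## 1. Introduction

### 1.1. The question

An ontology-mediated query (OMQ) $Q=(\mathcal O,q)$ asks whether a Boolean conjunctive query (CQ) $q$ holds in all models of an ontology $\mathcal O$ and a given data instance. One would like to read the data complexity of this problem off the syntax of $Q$. This is difficult even when $\mathcal O$ only says that every member of a committee voted either for or against a motion:
$$A\sqsubseteq T\sqcup F,\qquad T\sqcap F\sqsubseteq\bot .$$

Gerasimova, Kikot, Kurucz, Podolskii and Zakharyaschev [9] call such OMQs *dd-sirups*. They classify those in which $q$ is a directed path into four groups: in $\mathrm{AC}^0$, NL-complete, P-complete and coNP-complete. Small changes to $q$ can move it between the groups. Their longest proof, the *bike technique*, establishes coNP-hardness by gluing together copies of $q$ and then excluding, case by case, the unintended matches that the gluing might create.

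Suppose now that the members may also abstain. As noted in [9], coverings by more than two classes occur in industrial ontologies. So we ask:

> *How does the complexity depend on the shape of $q$ when the covering axiom has three or more disjoint classes?*

One might expect a classification with even more cases. In fact, for connected CQs, the shape plays no role at all.

### 1.2. Our contribution

We call the covering classes *colours*. Throughout, colours are pairwise disjoint, CQs are Boolean, and the unary predicates in CQs are colours. A *twin* is a variable with two colours.

**(dichotomy)** Take the axiom $A\sqsubseteq B_1\sqcup\dots\sqcup B_k$ with $k\ge3$, where $A$ may be $\top$. A CQ of arbitrary shape is coNP-complete if it is twinless and one of its connected components contains all $k$ colours. Otherwise it is FO-rewritable, and so in $\mathrm{AC}^0$ (Theorem 4).

**(holes)** The countermodels over a data instance form a simplicial complex. If, for a connected twinless CQ, one such complex has non-zero rational homology in a positive dimension, then the OMQ is coNP-hard. It is also not datalog-rewritable, and it needs ground resolution proofs of size $2^{\Omega(n)}$ on some data of size $O(n)$ (Theorem 3). No analysis of unintended matches is needed.

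The criterion explains why two colours are special. For a CQ containing all $k$ colours, a single individual with loops yields the sphere $S^{k-2}$, whose dimension is positive exactly when $k\ge3$.

**(several axioms)** Under several covering axioms, the set of colours in a connected twinless CQ determines whether it is FO-rewritable or coNP-complete, with one exception. The exception arises when all choices relevant to the CQ are binary and share a colour (Theorems 1 and 5).

**(two colours)** The criterion applies in the exceptional case too. A connected twinless CQ whose variables can be arranged in levels is coNP-hard if it has two $T$-variables and two $F$-variables on four distinct levels (Theorem 6). This extends the coNP-hardness theorem of [9] from paths to many trees and dags. It also covers $A=\top$, a case left open in [9, Section 7.1]. Altogether, we obtain a datalog/coNP dichotomy of path CQs for any set of covering axioms (Corollary 7).

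*Structure of the article.* Section 2 gives the definitions. Section 3 treats the rewritable cases and states the criterion. Sections 4 and 5 derive the classifications, and Section 6 proves the criterion.

### 1.3. Related work

Our OMQs can be expressed in monadic disjunctive datalog. By the connection with constraint satisfaction problems (CSPs) [5, 7] and the Bulatov–Zhuk theorem, each of them is in P or coNP-complete. This gives no syntactic classification: for monadic disjunctive datalog in general, deciding which case holds is 2NExpTime-complete [8].

Explicit results for one binary covering axiom are in [9] and in [11], which studies FO-rewritability and NL-hardness beyond paths. Lutz and Wolter [14] show that a non-materialisable ontology has *some* coNP-hard query. Our concern is when *every* query with given colours is hard. The datalog rewritings we use are variants of those in [9, 10].

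The topological ideas come from the theory of CSPs. Our complex is modelled on the homomorphism complexes that originate with Lovász. For finite templates, tractability is known to restrict the topology of solution spaces; see Larose and Zádori [13], Schnider and Weber [19], Meyer [15], and Meyer and Opršal [16]. The last of these also combines such a restriction with a fixed-point theorem, as we do in Section 5.2.

The argument with bounded degrees in Section 6.3 is due to Krokhin, Opršal, Wrochna and Živný [12], who developed it for circles. It rests on the label cover reductions of [3].

The step specific to OMQs is in Section 6.1. An OMQ is in general not a CSP over its colours, and the translation of [7] introduces further predicates that record partial matches of $q$. We show that a hole formed by the colours alone already suffices. This is what makes the criterion checkable for infinite families of CQs.

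## 2. Preliminaries

A *covering ontology* $\mathcal O$ has a finite set $C$ of at least two concept names, called *colours*. It consists of

- the axioms $B\sqcap B'\sqsubseteq\bot$ for all distinct $B,B'\in C$;
- finitely many *covering axioms* $A\sqsubseteq B_1\sqcup\dots\sqcup B_k$, where the $B_i$ are colours and $A$ is a concept name outside $C$.

We also allow the *total* covering axiom $\top\sqsubseteq\bigsqcup C$. When $|C|=k$, we write $\mathsf{cov}^k_A$ and $\mathsf{cov}^k_\top$ for the ontologies whose only covering axiom is $A\sqsubseteq\bigsqcup C$ and $\top\sqsubseteq\bigsqcup C$, respectively. The dd-sirups of [9] are the OMQs $(\mathsf{cov}^2_A,q)$.

A *CQ* is a Boolean constant-free conjunctive query built from colours and arbitrary binary predicates. An *ABox* is a finite set of unary and binary ground atoms. We regard both as labelled digraphs. A CQ is *connected* if its underlying undirected graph is. It is a *path CQ* if its binary atoms form a simple directed path. A *match* of $q$ is a homomorphism from $q$.

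For an individual $a$ of an ABox $\mathcal A$, consider the following sets of colours:

- $\{B\}$, for each colour $B$ with $B(a)\in\mathcal A$;
- the right-hand side of each covering axiom whose left-hand side is $\top$ or is asserted of $a$.

If there is at least one such set, their intersection is the *list* of $a$. If some list is empty, $\mathcal A$ is *inconsistent*. A *completion* of $\mathcal A$ adds, for each $a$ that has a list, one atom $B(a)$ with $B$ in that list.

Completions are models of $\mathcal O$ and $\mathcal A$, and every model contains a homomorphic image of a completion. So the *certain answer* to $Q=(\mathcal O,q)$ over $\mathcal A$ is 'no' iff some completion has no match of $q$. We call such a completion a *countermodel*.

Complexity always means data complexity. Guessing a countermodel puts every $Q$ in coNP. We call $Q$ *FO-* or *datalog-rewritable* if a first-order sentence or, respectively, a datalog query returns the certain answer over every ABox. If $q$ has a twin, the answer is 'yes' exactly over inconsistent ABoxes, so $Q$ is rewritable in both senses.

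Following [9, Section 2], the *ground clause set* of $Q$ and $\mathcal A$ consists of the atoms of $\mathcal A$ and all ground instances of the axioms and of $\neg q$, written as clauses. It is unsatisfiable iff the answer is 'yes'.

## 3. Initial observations

### 3.1. Rewritable cases

Let $q$ be connected and twinless. A set $L$ of at least two colours is an *active list* if

- $L$ is the intersection of the right-hand sides of one or more covering axioms, and
- every colour of $L$ occurs in $q$.

The active lists form a *star* if there is at least one, each has two elements, and some colour belongs to all of them. In this case we fix such a colour $T$, the *centre*. The other colours in the active lists are the *leaves*.

**Theorem 1.** *Let $Q=(\mathcal O,q)$, where $\mathcal O$ is a covering ontology and $q$ is connected and twinless.*

*(i) If there are no active lists, then $Q$ is FO- and datalog-rewritable.*

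*(ii) Suppose the active lists form a star. If $q$ has only one variable coloured by the centre, or only one variable coloured by a leaf, then $Q$ is datalog-rewritable.*

*Proof.* If only one variable is coloured by a leaf, there is only one active list, and we can swap its two colours. So in (ii) we assume that $x$ is the only $T$-variable.

The condition $\mathrm{list}(x)\subseteq L$ is expressible by a disjunction of conjunctions of unary atoms. Let $q^*$ result from $q$ by replacing each colour $B$ with a fresh predicate $B^*$. Take the rules
$$\mathbf G\leftarrow \mathrm{list}(x)\subseteq\emptyset,\qquad \mathbf G\leftarrow q^*,\qquad B^*(x)\leftarrow\mathrm{list}(x)\subseteq\{B\}\quad(B\in C).$$
In case (ii), add for each leaf $F$ the rule
$$F^*(x)\leftarrow \mathrm{list}(x)\subseteq\{T,F\},\ \ q^*\setminus\{T^*(x)\}.$$
Whenever $B^*(a)$ is derived, $B(a)$ holds in every countermodel. So if the goal $\mathbf G$ is derived, the answer is 'yes'.

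Suppose $\mathbf G$ is not derived. Colour an individual $a$ with active list $\{T,F\}$ by $F$ if $F^*(a)$ is derived, and by $T$ otherwise. Give every other individual whose list has at least two elements a colour that does not occur in $q$.

A match $h$ in this completion would trigger $\mathbf G\leftarrow q^*$, unless we are in case (ii) and $h(x)$ has an active list $\{T,F\}$. But then $F^*(h(x))$ is derived, so $h(x)$ is not coloured $T$. Hence the completion is a countermodel. In case (i) the program is non-recursive. ∎

### 3.2. The complex of countermodels

The union of several completions of an ABox $\mathcal D$ is a labelled digraph in which an individual may have several colours. We can still ask whether it has a match of $q$.

The *countermodel complex* $\Sigma_Q(\mathcal D)$ is the following simplicial complex:

- its vertices are the countermodels over $\mathcal D$;
- a non-empty set $\sigma$ of them is a face iff $\bigcup\sigma$ has no match of $q$.

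We say that a complex $\Sigma$ has a *hole* if $H_m(\Sigma;\mathbb Q)\neq0$ for some $m\geq1$.

**Example 2.** Take $\mathsf{cov}^2_A$ and the path CQ $T\to F\to F\to T$ with one binary predicate. Let $\mathcal D$ be a directed cycle on two $A$-individuals. A match needs both colours on both individuals. So all four completions are countermodels, and a set of them is a face iff its members agree on one of the individuals. The complex is the circle $TT - TF - FF - FT - TT$, which has a hole.

**Theorem 3 (hole criterion).** *Let $Q=(\mathcal O,q)$, where $\mathcal O$ is a covering ontology and $q$ is connected and twinless. Suppose $\Sigma_Q(\mathcal D)$ has a hole for some ABox $\mathcal D$. Then:*

*(a) answering $Q$ is coNP-complete;*

*(b) $Q$ is not definable in the infinitary counting logic $C^\omega_{\infty\omega}$, and so is not datalog-rewritable;*

*(c) for infinitely many $n$, there is an ABox of size $O(n)$ with answer 'yes' whose ground clause set only has resolution refutations of size $2^{\Omega(n)}$.*

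Parts (b) and (c) need no complexity-theoretic assumptions. For comparison, the resolution bound in [9] is for one particular CQ and for ABoxes of size quadratic in $n$. We prove Theorem 3 in Section 6.

## 4. $\mathrm{AC}^0$/coNP-dichotomy for three or more classes

Call a connected CQ *rainbow* if it contains all colours.

**Theorem 4 (dichotomy).** *Let $k\ge3$, let $\mathcal O$ be $\mathsf{cov}^k_A$ or $\mathsf{cov}^k_\top$, and let $q$ be any CQ.*

**($\mathrm{AC}^0$)** *If $q$ has a twin or has no rainbow component, then $(\mathcal O,q)$ is FO-rewritable.*

**(coNP)** *Otherwise, $(\mathcal O,q)$ is coNP-complete and not datalog-rewritable.*

*Proof.* Twins were treated in Section 2, so let $q$ be twinless. The answer for $q$ is 'yes' iff it is 'yes' for every component. A component that is not rainbow has no active lists, so the first item follows from Theorem 1.

Next, let $q$ be connected and rainbow. Let $\mathcal D$ have a single individual, with list $C$ and with a loop for every binary predicate of $q$. Its completions correspond to the colours. A union of completions has a match iff it contains all colours. Thus $\Sigma_Q(\mathcal D)$ is the boundary of the simplex on $C$, which is a sphere of dimension $k-2\ge1$, and Theorem 3 applies.

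Finally, let $q$ have several components, at least one of them rainbow. Say that a CQ *entails* another if every model of $\mathcal O$ satisfying the first satisfies the second. A component that is not rainbow has, when regarded as an ABox, a completion missing some colour. So it entails no rainbow component.

We can therefore choose a rainbow component $q_1$ such that every component entailing $q_1$ is also entailed by $q_1$. Every component that does not entail $q_1$ has a completion with no match of $q_1$. Let $\mathcal B$ be the disjoint union of these completions. The answer for $q_1$ over $\mathcal A$ then equals the answer for $q$ over the disjoint union of $\mathcal A$ and $\mathcal B$. This first-order reduction transfers parts (a) and (b) of Theorem 3 from $q_1$ to $q$. ∎

**Remark 4.1.** For connected $q$ and the above $\mathcal D$, the ABoxes built in Section 6 interpret all binary predicates by the same symmetric relation. So coNP-hardness persists if we add any role inclusions $R\sqsubseteq S$ or $R\sqsubseteq S^-$. This fails for two colours: making the role symmetric takes $F\to T\to F\to T$ from coNP-complete down to L [9, Section 1.1].

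## 5. Several covering axioms and the case of two classes

In this section, $\mathcal O$ is any covering ontology, and $q$ is connected and twinless with $r$ variables.

For a family $\mathcal L$ of active lists, an *$\mathcal L$-bag* is a set of individuals consisting of

- one individual with list $L$ for each $L\in\mathcal L$;
- one individual with list $\{B\}$ for each colour $B$ of $q$ outside $\bigcup\mathcal L$.

A set of individuals *misses* a colour if none of them has it.

### 5.1. Hardness regardless of shape

**Theorem 5.** *Let $q$ be connected and twinless. If there are active lists and they do not form a star, then $(\mathcal O,q)$ is coNP-complete.*

*Proof.* Two-element sets that intersect pairwise and have no common element form a triangle. So the active lists include a list with at least three colours, or two disjoint two-element lists, or a triangle.

In the first two cases, let $\mathcal L$ consist of that one list or those two lists. Let $\mathcal D$ be an $\mathcal L$-bag in which every binary predicate of $q$ holds of every pair of individuals, including loops. A set of completions is a face iff its union misses a colour of $\bigcup\mathcal L$. We obtain a sphere of positive dimension in the first case, and a circle as in Example 2 in the second. Theorem 3 applies.

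Now suppose $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ are active. We reduce positive 1-in-3-SAT, which is NP-complete [18], to the existence of a countermodel. An *$i$-bag* is a bag for the two of these lists that contain $i$. A *junction* is a bag for all three.

We place bags at the vertices of a graph, and let every binary predicate of $q$ hold between any individuals in equal or adjacent bags. Since $q$ is twinless and connected, we have:

1. In a countermodel, any two equal or adjacent bags jointly miss one of the colours $1,2,3$.
2. A completion is a countermodel if every connected set of at most $r$ bags jointly misses one of these colours.

A junction always contains at least two of the three colours. In a countermodel it therefore misses exactly one.

An *$i$-wire* is a path with $r$ inner vertices, all of them $i$-bags, whose ends are $i$-bags or junctions. If a bag on an $i$-wire misses $i$, then it contains both other colours. By (1), in a countermodel its neighbours miss $i$ too. So either all bags of the wire miss $i$ or none does.

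Take a 1-bag $b_p$ for each propositional variable $p$, and a junction $J$ for each clause $(p_1,p_2,p_3)$. Connect them as follows.

- Join $b_{p_1}$ to $J$ by a 1-wire.
- For $\{i,j\}=\{2,3\}$, join $b_{p_i}$ to $J$ by a 1-wire, a $j$-wire and an $i$-wire in series. Each of the two meeting points is a junction with one extra individual. This individual is given the colour that is the type of neither of the two wires meeting there.

In a countermodel, exactly one of the two wires at a meeting point misses its own colour. Hence, for $i=1,2,3$, the bag $b_{p_i}$ misses 1 iff $J$ misses $i$. Declaring $p$ true iff $b_p$ misses 1 therefore makes exactly one position of each clause true.

Conversely, by the same rules, a 1-in-3 assignment consistently prescribes which colour each junction is to miss, and whether each $i$-bag is to miss $i$. Colour every junction so that it misses the prescribed colour. In an $i$-bag that is to miss $i$, give the two undecided individuals their other colours. In any other $i$-bag, give both of them colour $i$.

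A connected set of at most $r$ bags contains at most one end of a wire. If it contains no junction, all its bags are coloured alike and miss one of $1,2,3$. If it contains a junction missing $i$, its other bags lie on wires leaving that junction. The $i$-wires among these miss $i$. The inner bags of the $j$-wires with $j\neq i$ use only $j$ out of $1,2,3$. By (2), we have a countermodel. ∎

### 5.2. Stars

A *grading* of $q$ assigns an integer $\mathrm{lev}(x)$ to each variable and an integer $c_R$ to each binary predicate so that
$$\mathrm{lev}(y)-\mathrm{lev}(x)=c_R\quad\text{whenever }R(x,y)\in q.$$
For a tree-shaped CQ, every choice of the $c_R$ extends to a grading. For a directed path or a directed rooted tree, depth is a grading.

**Theorem 6.** *Let $q$ be connected and twinless, and let the active lists form a star. Suppose some grading of $q$ puts two variables coloured by the centre and two variables coloured by leaves on four distinct levels. Then $\Sigma_Q(\mathcal D)$ has a hole for some $\mathcal D$, and so (a)–(c) of Theorem 3 hold.*

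The idea is to wrap the levels around a cycle and to recolour it, one position at a time, from the centre colour to the leaf colours without creating a match. The next lemma supplies the order of recolouring.

**Lemma 6.1.** *For any distinct integers $t_1,t_2,f_1,f_2$, there are $n\geq 2$ and a strict linear order $\prec$ on $\mathbb Z_n$ such that, for every $s\in\mathbb Z_n$, we have $t_i+s\prec f_j+s$ for some $i,j$.*

*Proof.* Suppose first that $t_1+t_2=f_1+f_2$. Put $u=f_1-t_1$ and $v=f_2-t_1$, so that $t_2=t_1+u+v$. As the four integers are distinct, $u$ and $v$ are non-zero and $|u|\ne|v|$. We may assume $|u|<|v|$. Modulo $n=|v|$, we have $t_1\equiv f_2\not\equiv f_1\equiv t_2$. So any linear order on $\mathbb Z_n$ works.

Now let $t_1+t_2\neq f_1+f_2$, and consider
$$\Phi(\alpha)=\prod_{i,j\in\{1,2\}}\sin\bigl(\pi(t_i-f_j)\alpha\bigr).$$
The positive integers $a_{ij}=|t_i-f_j|$ do not split into two equal pairs:

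- If $a_{11}=a_{12}$ and $a_{21}=a_{22}$, then both $t_i$ equal $(f_1+f_2)/2$.
- If $a_{11}=a_{21}$ and $a_{12}=a_{22}$, then both $f_j$ equal $(t_1+t_2)/2$.
- If $a_{11}=a_{22}$ and $a_{12}=a_{21}$, square both equations and cancel the factor $t_1+t_2-f_1-f_2$. This gives $t_1-t_2=f_1-f_2=f_2-f_1$.

Each case contradicts distinctness. So some value occurs an odd number of times among the $a_{ij}$; let $a$ be the largest such value.

The order of the zero of $\Phi$ at $1/a$ is the number of pairs $(i,j)$ with $a\mid a_{ij}$, which is odd. Hence $\Phi$ changes sign, and $\Phi(c/n)<0$ for some fraction $c/n$ in lowest terms with $n\ge2$.

For $e\in\mathbb Z_n$, let $\theta(e)\in[0,1)$ be the fractional part of $ec/n$, and order $\mathbb Z_n$ by $\theta$. For every $s$,
$$\prod_{i,j}\sin\bigl(\pi(\theta(t_i+s)-\theta(f_j+s))\bigr)=\Phi(c/n)<0 .$$
Indeed, each of the four arguments occurs in two factors, so shifting it by an integer leaves the product unchanged. Some factor is negative, which means that $\theta(t_i+s)<\theta(f_j+s)$. ∎

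For instance, for $T\to T\to F\to F$ we can take $c/n=2/5$. This gives the sequence of cyclic words
$$TTTTT,\quad FTTTT,\quad FTTFT,\quad FFTFT,\quad FFTFF,\quad FFFFF,$$
none of which contains $TTFF$.

*Proof of Theorem 6.* Let $t_1,t_2$ be the levels of the two variables coloured by the centre $T$, and $f_1,f_2$ the levels of the two coloured by leaves. Take $n$ and $e_1\prec\dots\prec e_n$ from the lemma.

Let $\mathcal L$ be the family of all active lists. The ABox $\mathcal D$ has an $\mathcal L$-bag for each $e\in\mathbb Z_n$. Each binary predicate $R$ of $q$ holds from all individuals of bag $e$ to all individuals of bag $e+c_R$. As $q$ is connected, for any match there is an $s$ such that every variable $x$ is sent to bag $\mathrm{lev}(x)+s$.

For $0\le l\le n$, let $\mathcal I_l$ be the completion that chooses the leaves in bags $e_1,\dots,e_l$ and chooses $T$ in the others. A match in $\mathcal I_{l-1}\cup\mathcal I_l$ would give $f_j+s\preceq e_l\preceq t_i+s$ for all $i,j$, contrary to the lemma. So $\mathcal I_0,\dots,\mathcal I_n$ is a path in $\Sigma_Q(\mathcal D)$. Let $\Sigma_0$ be its connected component.

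The rotation $e\mapsto e+1$ induces an automorphism $\rho$ of $\Sigma_Q(\mathcal D)$. It fixes $\mathcal I_0$, and so preserves $\Sigma_0$. On the oriented chains of $\Sigma_0$, only the faces with $\rho\sigma=\sigma$ contribute to the traces of $\rho$. If such a face splits into $o(\sigma)$ orbits, then $\rho$ permutes it with sign $(-1)^{|\sigma|-o(\sigma)}$. The Hopf trace formula [20, Chapter 4] therefore gives
$$\sum_m(-1)^m\operatorname{tr}\bigl(\rho\mid H_m(\Sigma_0;\mathbb Q)\bigr)=\sum_{\sigma\in\Sigma_0,\ \rho\sigma=\sigma}(-1)^{o(\sigma)-1}.\tag{$*$}$$

In the union of a $\rho$-invariant set of completions, all bags contain the same colours. Such a union has a match iff these colours include $T$ and all the leaves. So the invariant faces are of two kinds:

- the face $\{\mathcal I_n\}$, which is the only one whose union misses $T$;
- the non-empty invariant sets of completions whose union misses some leaf.

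The second family is closed under adding $\mathcal I_0$, so all invariant faces lie in $\Sigma_0$. Pair each $\sigma$ of the second kind that does not contain $\mathcal I_0$ with $\sigma\cup\{\mathcal I_0\}$. Their contributions to $(*)$ cancel. Only $\{\mathcal I_0\}$ and $\{\mathcal I_n\}$ remain, so the right-hand side equals 2. If $\Sigma_0$ had no hole, the left-hand side would equal 1. ∎

In a path CQ, all variables have distinct depths. Theorems 1, 5 and 6 thus leave no case open.

**Corollary 7.** *Let $\mathcal O$ be any covering ontology and $q$ a path CQ. Then $(\mathcal O,q)$ is datalog-rewritable if*

- *$q$ has a twin, or*
- *there are no active lists, or*
- *the active lists form a star, and $q$ has only one variable coloured by the centre or only one coloured by a leaf.*

*In all other cases it is coNP-complete. In particular, a twinless path CQ with at least two $T$-variables and at least two $F$-variables is coNP-complete under $\mathsf{cov}^2_\top$.*

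The four distinct levels in Theorem 6 cannot be replaced by three (unless P = NP), even for directed trees without redundant atoms.

**Example 8.** Take $\mathsf{cov}^2_A$ and
$$q=F(x)\wedge R(x,y)\wedge F(y)\wedge\bigwedge_{i=1,2}\bigl(R(y,z_i)\wedge T(z_i)\wedge S_i(z_i,u_i)\bigr).$$
Countermodels are described by the clauses $\neg F(hx)\vee\neg F(hy)\vee F(hz_1)\vee F(hz_2)$. Here $h$ ranges over the matches of the binary atoms that send $x,y,z_1,z_2$ to individuals having lists.

In a countermodel with a minimal set of $F$-individuals, recolouring an undecided $F$-individual $a$ creates a match sending some $z_i$ to $a$. So we may add the clause $\neg F(a)\vee\bigvee_{R(b,a)}F(b)$ for each undecided $a$ without affecting satisfiability.

Given these clauses, the literal $\neg F(hx)$ can be dropped whenever $hy$ is undecided. If $hy$ is not undecided, $\neg F(hy)$ is a constant. Every clause now has at most one negative literal, so the OMQ is in P.

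## 6. Proving coNP-hardness: the hole technique

We now prove Theorem 3. Fix $Q$ and $\mathcal D$ as in its statement. Let $\Sigma=\Sigma_Q(\mathcal D)$, and let $r$ be the number of variables in $q$. The proof has three steps:

1. We place a copy of $\mathcal D$ at each vertex of a graph. Countermodels then give simplicial maps to $\Sigma$, and slowly varying maps to $\Sigma$ give countermodels.
2. We encode label cover instances by such graphs.
3. We decode labels by counting how often a map winds around the hole.

In this section, *graphs* are finite and undirected, with a loop at every vertex. We write $u\sim v$ for adjacency. In a power $G^\Lambda$, adjacency is coordinatewise. We identify a graph with the simplicial complex of its cliques, so maps preserving adjacency are simplicial.

Homology is computed from *ordered* chains, whose generators are the tuples $(v_0,\dots,v_m)$ with entries forming a face. We use three standard facts [20, Chapters 3–5].

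**(T1)** Two simplicial maps $f,f'$ induce the same map in homology if $f(\sigma)\cup f'(\sigma)$ is a face for every face $\sigma$.

**(T2)** The iterated barycentric subdivisions of a finite complex are clique complexes, and their mesh tends to zero. A map that sends each vertex $v$ of a subdivision to a vertex of the smallest original face containing $v$ is simplicial, and it induces isomorphisms in homology.

**(T3)** Let $G$ be a connected graph and $m\geq1$, with $H_i(G;\mathbb Q)=0$ for $0<i<m$. Then the two projections induce an isomorphism $H_m(G^2;\mathbb Q)\to H_m(G;\mathbb Q)^2$.

Fact (T3) follows from the Eilenberg–Zilber theorem [6] and the Künneth formula, since an ordered simplex of $G^2$ is exactly a pair of ordered simplices of $G$ of the same length.

### 6.1. Excluding unintended matches

For a graph $H$, the ABox $H\otimes\mathcal D$ has individuals $(v,a)$, where $v$ is a vertex of $H$ and $a$ is an individual of $\mathcal D$. It contains

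- $P((v,a))$ whenever $P(a)\in\mathcal D$;
- $R((u,a),(v,b))$ whenever $u\sim v$ and $R(a,b)\in\mathcal D$.

Its completions correspond to the maps $f$ from vertices of $H$ to completions of $\mathcal D$. In the completion $\mathcal I_f$, the individual $(v,a)$ is coloured as $a$ is in $f(v)$.

**Lemma 9.** *(i) If $\mathcal I_f$ is a countermodel, then $f$ is a simplicial map $H\to\Sigma$.*

*(ii) If $f$ maps every connected set of at most $r$ vertices to a face of $\Sigma$, then $\mathcal I_f$ is a countermodel.*

*Proof.* (i) Suppose $\sigma$ is a clique and $h$ is a match in $\bigcup f(\sigma)$. A variable $x$ has at most one colour. So we can choose $v_x\in\sigma$ such that $h(x)$ has this colour, if any, in $f(v_x)$. Then $x\mapsto(v_x,h(x))$ is a match in $\mathcal I_f$.

(ii) Suppose $x\mapsto(v_x,h(x))$ is a match in $\mathcal I_f$. As $q$ is connected, the $v_x$ form a connected set $U$ of at most $r$ vertices. Then $h$ is a match in $\bigcup f(U)$, so $f(U)$ is not a face. ∎

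The hypothesis of (ii) is more demanding than the conclusion of (i). Subdivision lets us meet it without changing homology.

**Lemma 10.** *There are $m\ge1$, a connected graph $G$, a simplicial map $g\colon G\to\Sigma$, an integer $m$-cycle $z$ of $G$ and an integer $m$-cocycle $\omega$ of $\Sigma$ such that*

*(i) $g$ maps every connected set of at most $r$ vertices to a face;*

*(ii) $\omega(gz)=1$;*

*(iii) $H_i(G;\mathbb Q)=0$ for $0<i<m$.*

*Proof.* Let $m\ge1$ be least with $H_m(\Sigma;\mathbb Q)\ne0$. Let $\Sigma_0$ be a component with $H_m(\Sigma_0;\mathbb Q)\neq0$, and let $s$ be its number of vertices. Realise $\Sigma_0$ in $\mathbb R^s$ by barycentric coordinates.

Take for $G$ an iterated barycentric subdivision of $\Sigma_0$ in which adjacent vertices differ by less than $1/(rs)$ in every coordinate. Let $g(v)$ be a vertex of $\Sigma_0$ at which $v$ has its largest coordinate. This coordinate is at least $1/s$.

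If $u$ is within distance $r$ of $v$, then the $g(u)$-coordinate of $v$ is positive. So all such $g(u)$ lie in the smallest face of $\Sigma_0$ containing $v$. This proves (i). By (T2), $g\colon G\to\Sigma_0$ induces isomorphisms in homology, which gives (iii).

The group $H_m(\Sigma_0;\mathbb Z)$ is finitely generated, has positive rank, and is a direct summand of $H_m(\Sigma;\mathbb Z)$. So some homomorphism $H_m(\Sigma;\mathbb Z)\to\mathbb Z$ takes the value 1 on a class of the form $[gz]$. By the universal coefficient theorem, this homomorphism is given by a cocycle $\omega$. ∎

Fix these objects. Let $N$ be the sum of the absolute values of the coefficients of $z$, multiplied by the largest absolute value of $\omega$ on an ordered simplex. Then
$$|\omega(fz)|\le N\quad\text{for every simplicial map } f\colon G\to\Sigma.\tag{$**$}$$

### 6.2. Representing label cover instances

A *label cover instance* $\Gamma$ has variables $y$, each with a finite non-empty set $\Lambda_y$ of labels. Its constraints are triples $(y,y',\pi)$ with $y\ne y'$ and $\pi\colon\Lambda_y\to\Lambda_{y'}$. A choice of labels $\lambda_y\in\Lambda_y$ *satisfies* such a constraint if $\pi(\lambda_y)=\lambda_{y'}$.

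The graph $G_\Gamma$ has vertices $(y,u)$ with $u\in G^{\Lambda_y}$. Its edges join

- $(y,u)$ and $(y,w)$ whenever $u\sim w$;
- $(y,u)$ and $(y',w)$ whenever there is a constraint $(y,y',\pi)$ with $u\sim w\circ\pi$.

The ABox $\mathcal A_\Gamma$ is $G_\Gamma\otimes\mathcal D$ with some additional colour atoms. For each $y$ and each vertex $v$ of $G$, we colour the copy of $\mathcal D$ at $(y,(v,\dots,v))$ according to $g(v)$. The completions of $\mathcal A_\Gamma$ are thus the $\mathcal I_f$ satisfying
$$f(y,(v,\dots,v))=g(v)\quad\text{for all $y$ and $v$}.\tag{$\dagger$}$$
If the label sets have bounded size, then $\mathcal A_\Gamma$ has size linear in that of $\Gamma$ and is computable in polynomial time.

**Lemma 11.** *If some choice of labels satisfies all constraints of $\Gamma$, then $\mathcal A_\Gamma$ has a countermodel.*

*Proof.* Put $\varphi(y,u)=u(\lambda_y)$. This map $G_\Gamma\to G$ preserves adjacency. For an edge of the second kind, this is because $u(\lambda_y)\sim w(\pi(\lambda_y))=w(\lambda_{y'})$.

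The map $f=g\circ\varphi$ satisfies $(\dagger)$. By Lemma 10(i), it sends connected sets of at most $r$ vertices to faces. By Lemma 9(ii), $\mathcal I_f$ is a countermodel. ∎

### 6.3. Decoding countermodels

**Lemma 12.** *If $\mathcal A_\Gamma$ has a countermodel, then there are integers $d_y(i)$, for all variables $y$ and $i\in\Lambda_y$, such that*
$$\sum_i d_y(i)=1,\qquad \sum_i|d_y(i)|\le2N,$$
*and, for every constraint $(y,y',\pi)$ and every $j\in\Lambda_{y'}$,*
$$d_{y'}(j)=\sum_{\pi(i)=j}d_y(i).$$

*Proof.* Let $\mathcal I_f$ be a countermodel. By Lemma 9(i), $f\colon G_\Gamma\to\Sigma$ is simplicial.

Fix a vertex $v_0$ of $G$. For $S\subseteq\Lambda_y$, let $v_S\in G^{\Lambda_y}$ equal $v$ on $S$ and $v_0$ elsewhere. Define a simplicial map $e_{y,S}\colon G\to G_\Gamma$ and an integer $d_y(S)$ by
$$e_{y,S}(v)=(y,v_S),\qquad d_y(S)=\omega(f\,e_{y,S}\,z).$$
These integers have four properties.

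*Normalisation.* By $(\dagger)$, we have $d_y(\Lambda_y)=\omega(gz)=1$.

*Boundedness.* By $(**)$, we have $|d_y(S)|\le N$.

*Additivity.* Let $\Delta,\iota_1,\iota_2\colon G\to G^2$ send $v$ to $(v,v)$, $(v,v_0)$ and $(v_0,v)$, respectively. Constant maps induce zero on $H_m$. So both projections of the cycle $\Delta z-\iota_1z-\iota_2z$ are zero in homology, and by (T3) this cycle is a rational boundary.

For disjoint $S,S'\subseteq\Lambda_y$, let $\psi\colon G^2\to G_\Gamma$ send $(v,v')$ to $(y,u)$, where $u$ equals $v$ on $S$, $v'$ on $S'$ and $v_0$ elsewhere. Then $\psi\Delta=e_{y,S\cup S'}$, $\psi\iota_1=e_{y,S}$ and $\psi\iota_2=e_{y,S'}$. As $\omega$ vanishes on boundaries,
$$d_y(S\cup S')=d_y(S)+d_y(S').$$

*Consistency.* Take a constraint $(y,y',\pi)$ and $S\subseteq\Lambda_{y'}$. We have $v_S\circ\pi=v_{\pi^{-1}(S)}$. Hence $e_{y',S}(\sigma)\cup e_{y,\pi^{-1}(S)}(\sigma)$ is a clique for every clique $\sigma$ of $G$. By (T1),
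$$d_{y'}(S)=d_y(\pi^{-1}(S)).$$

Now put $d_y(i)=d_y(\{i\})$. The two equations follow from normalisation, additivity and consistency. For the inequality, apply boundedness to the set of labels with $d_y(i)>0$ and to its complement. ∎

### 6.4. Proof of Theorem 3

**(a)** The PCP theorem and parallel repetition [1, 17] give the following. For every $\varepsilon>0$, there is a bound on the size of the label sets for which it is NP-hard to distinguish between

- instances in which all constraints can be satisfied, and
- instances in which no choice of labels satisfies more than an $\varepsilon$-fraction of the constraints.

Take $\varepsilon<1/(2N)$. In the first case, $\mathcal A_\Gamma$ has a countermodel by Lemma 11.

Conversely, suppose $\mathcal A_\Gamma$ has a countermodel. By Lemma 12, each set $\{i\mid d_y(i)\ne0\}$ has between 1 and $2N$ elements. Choose the labels $\lambda_y$ from these sets independently and uniformly at random. For a constraint $(y,y',\pi)$, every possible value of $\lambda_{y'}$ has a $\pi$-preimage among the possible values of $\lambda_y$. So each constraint is satisfied with probability at least $1/(2N)$, and $\Gamma$ is not in the second case. Hence $Q$ is coNP-hard.

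**(b)** Let $E$ be a system of equations $x_1+x_2+x_3=b$ over $\mathbb Z_2$. The instance $\Gamma_E$ has a variable with labels $0,1$ for each unknown. It also has a variable for each equation, whose labels are the four triples satisfying that equation. The constraints project each equation onto its three unknowns.

If $E$ is solvable, then $\mathcal A_{\Gamma_E}$ has a countermodel by Lemma 11. Conversely, given a countermodel, take the integers of Lemma 12. For each equation $e$,
$$d_{x_1}(1)+d_{x_2}(1)+d_{x_3}(1)=\sum_{t\in\Lambda_e}d_e(t)\,(t_1+t_2+t_3)\equiv b\pmod 2 .$$
So $x\mapsto d_x(1)\bmod 2$ solves $E$. Thus the answer over $\mathcal A_{\Gamma_E}$ is 'no' iff $E$ is solvable.

The ABox $\mathcal A_{\Gamma_E}$ arises by replacing unknowns, equations and their incidences with fixed finite gadgets. It is therefore first-order interpretable in $E$. Solvability of these systems is not definable in $C^\omega_{\infty\omega}$ [2]. This logic is closed under negation and first-order interpretations, and it contains datalog. This proves (b).

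**(c)** We use two results of Ben-Sasson and Wigderson [4].

- The unsolvable Tseitin systems $E$ on 3-regular expanders with $n$ vertices, written as CNFs, require resolution width $\Omega(n)$.
- A CNF of constant width with $O(n)$ variables that requires width $\Omega(n)$ also requires size $2^{\Omega(n)}$.

For such an $E$, the ABox $\mathcal A=\mathcal A_{\Gamma_E}$ has size $O(n)$ and answer 'yes'. In its ground clause set, make each atom other than a colour atom true if it belongs to $\mathcal A$, and false otherwise. This restriction does not increase refutation size. It leaves a CNF $\Psi$ of constant width with $O(n)$ variables. It remains to show that $\Psi$ requires width $\Omega(n)$.

Any assignment $\beta$ to the unknowns of $E$ determines labels $\lambda_y$, where a violated equation receives a fixed default label. The map $f(y,u)=g(u(\lambda_y))$ satisfies $(\dagger)$, so it gives a completion $\mathcal I^\beta$. The truth of each colour atom in $\mathcal I^\beta$ depends on at most three unknowns.

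The only clauses of $\Psi$ that $\mathcal I^\beta$ can falsify come from $\neg q$. Each of these concerns a connected set of at most $r$ vertices $(y,u)$ of $G_\Gamma$. By the proof of Lemma 11, the clause is true whenever $\beta$ satisfies the at most $r$ equations among those $y$.

Take a refutation of $\Psi$ of width $w$. Replace each clause by a CNF in at most $3w$ unknowns saying that $\mathcal I^\beta$ satisfies it. The CNFs for initial clauses follow from at most $r$ equations of $E$. Every other CNF follows from those for its two premises. By the implicational completeness of resolution, we obtain a refutation of $E$ of width $O(w+r)$. Hence $w=\Omega(n)$. ∎

## 7. Conclusion

For a single covering axiom over disjoint classes, the L-, NL- and P-complete queries found in [9] are a phenomenon of two classes. With three or more, a Boolean CQ over these classes is either FO-rewritable or coNP-complete, and its colours and connected components tell us which. Holes in countermodel complexes account both for this collapse and for the coNP-hard path queries with two classes.

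### 7.1. Next steps

1. For stars, Theorems 1 and 6 classify path CQs but leave a gap for other shapes, as Example 8 shows. Which coNP-hard dd-sirups have a hole?
2. Our proof needs a homology class of infinite order. Does any non-contractible component of $\Sigma_Q(\mathcal D)$ imply coNP-hardness, as the results of [15, 16] suggest?
3. Lemma 9 does not apply to CQs with answer variables, whose matches must pass through prescribed individuals. What replaces Theorem 4 for them?
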